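\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ON}{\mathcal{O}_{\rm net}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Nearly $\mathcal{O}(1/K)$ Rates for Nonconvex Distributed Stochastic Compositional Optimization over Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
For smooth nonconvex stochastic compositional problems over directed networks, Zhao and Liu proved that the squared gradient norm, averaged over $K$ iterations, is $\mathcal{O}(K^{-1/2})$. Variance reduction leads to the exponent $2/3$, which is optimal in the worst case. We show that this worst case is exceptional. We give a single-loop push-pull method and, under weaker moment conditions than those of Zhao and Liu, bound its error by an integral that measures the set of nearly critical values of the objective. The bound is always $\mathcal{O}((\log K/K)^{2/3})$. When sublevel sets are bounded, it is $\mathcal{O}(\log^2K/K)$ for every real-analytic, definable or convex objective, and for almost every linear perturbation of an arbitrary objective. The method is not told which case holds. Its guarantees hold with high probability under second moments only. Lower bounds show that, for a fixed network, the rates are sharp up to one logarithm.

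\section{Introduction}
The stochastic compositional optimization problem (SCO) is
\[
\min_{x\in\R^d} f(g(x)),\qquad f(z)=\E[F(z;\zeta)],\quad g(x)=\E[G(x;\phi)],
\]
where $G(\cdot;\phi):\R^d\to\R^p$ and $F(\cdot;\zeta):\R^p\to\R$. A sampled gradient of $f\circ g$ is biased, so the inner value has to be estimated along the way. Wang et al.\ \cite{WFL} use a moving average for this purpose. Chen et al.\ \cite{CSY} correct the average with a difference of samples and obtain the rate $\mathcal{O}(K^{-1/2})$. Here and below, rates refer to the squared gradient norm. Applying variance reduction to the gradient as well gives $\mathcal{O}(K^{-2/3})$ \cite{ZX,Jiang}. Arjevani et al.\ \cite{Arj} show that this is the best worst-case rate under mean-square smoothness.

Faster rates are known under conditions that exclude nonoptimal critical points. Jiang et al.\ \cite{Jiang} treat SCO under convexity or the Polyak--\L{}ojasiewicz (PL) inequality. Fatkhullin et al.\ \cite{Fat} treat one-level problems under a global Kurdyka--\L{}ojasiewicz inequality, and their result is the closest in spirit to ours. Both papers use restarts that are scheduled from the constants of the assumed condition. For objectives with several critical values, Tadi\'c \cite{Tad} obtains asymptotic rates for stochastic gradient descent that depend on a local \L{}ojasiewicz exponent.

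In the distributed problem (DSCO), agent $i$ can sample only $F_i$ and $G_i$, and the $n$ agents jointly solve
\begin{equation}\label{model}
\min_{x\in\R^d}h(x):=\frac1n\sum_{i=1}^nf_i(g_i(x)).
\end{equation}
Gao and Huang \cite{GH} study (\ref{model}) on undirected networks, with growing batches. Zhao and Liu \cite{ZL} combine the method of \cite{CSY} with the AB/push-pull scheme \cite{XK,Pu}. Their main theorem \cite[Theorem 1]{ZL} states that, on a directed network and with $\mathcal{O}(1)$ samples per agent and iteration,
\begin{equation}\label{old}
\frac1K\sum_{k=1}^K\E\|\nabla h(x_{i,k})\|^2=\mathcal{O}(K^{-1/2}).
\end{equation}
The rate $\mathcal{O}(K^{-2/3})$ has since been proved by Gao \cite{Gao} for compositional problems on undirected networks. Dong et al.\ \cite{DXT} prove it, with linear speedup, for one-level problems on directed networks. These methods fix an averaging weight of order $K^{-2/3}$, and their bounds contain a variance term of that order however simple the objective is.

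In this paper the averaging weight is tuned by the movement of the iterates. The resulting rate is governed by
\begin{equation}\label{ell}
\psi(t):=\inf_{x\in\R^d}\big\{\|\nabla h(x)\|+|h(x)-t|\big\},\qquad
\ell(\epsilon):=\int_{h_*}^{h(x_1)+1}\frac{dt}{\epsilon+\psi(t)},
\end{equation}
where $x_1$ is the starting point and $h_*=\inf h$. Thus $\psi(t)$ is small only if $t$ is close to a nearly critical value. Our contributions are the following.
\begin{itemize}
\item Without adding any assumption on the objective or the network, we replace the right side of (\ref{old}) by
\[
\mathcal{O}\Big(\inf_{\epsilon>0}\Big\{\epsilon^2+\frac{\ell(\epsilon)\log K}{K}\Big\}+\frac1K\Big),
\]
and prove a corresponding high-probability bound (Theorem \ref{thm:main}). The trivial estimate $\ell(\epsilon)=\mathcal{O}(1/\epsilon)$ gives the exponent $2/3$. Any estimate $\ell(\epsilon)=\mathcal{O}(\epsilon^{-\theta})$ with $\theta<1$ gives the larger exponent $2/(2+\theta)$.

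\item For objectives with bounded sublevel sets, we obtain the rate $\mathcal{O}(\log^2K/K)$ if $h$ is real-analytic, definable in an o-minimal structure, convex, or generic with respect to linear perturbations (Theorem \ref{thm:fast}). Saddle points, nonglobal minima and degenerate critical sets are all allowed. Up to logarithms, this is the rate that \cite[Theorem 2]{ZL} states for strongly convex objectives. If $h$ is merely of class $C^\nu$ with $\nu>d$, the exponent is $2\nu/(2\nu+d)$ (Theorem \ref{thm:smooth}).

\item No method can do better than $\log K/(nK)$ on the class of Theorem \ref{thm:fast}, and the dependence on $\ell$ is sharp for zero-respecting methods (Theorem \ref{thm:lower}).
\end{itemize}
In the worst case our bound exceeds $K^{-2/3}$ by a factor $(\log K)^{2/3}$. As in \cite{ZL}, no speedup in $n$ is claimed.

Several ingredients are borrowed. The recursive estimators come from \cite{CO,CSY}, and they are nested as in \cite{Gao}. Their weights follow the gain recursion of a scalar Kalman filter \cite{Kal}. When the iterates are at rest, the weights decay like the $1/k$ of ROOT-SGD \cite{ROOT}. Ji et al.\ \cite{Ji} adapt batch sizes to past gradients, which is a related idea. Clipping is used as in \cite{CM,KHJ}. Integrals of the reciprocal of the least slope on a level set are a classical way to bound lengths of deterministic gradient trajectories \cite{Kur,BDLM}; see also \cite{Josz}. What is new here is the feedback between movement, weight and stepsize, and the proof that it turns such an integral into a bound on the cumulative squared gradient of a stochastic method.

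Section 2 describes the method and the assumptions. Section 3 contains the analysis. The Appendix verifies the condition behind the fast rate.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\one$ for the all-ones vector in $\R^n$. A bold symbol such as $\mathbf{x}_k$ is the matrix whose $i$th row is $x_{i,k}$. The map $\clip_c$ is the projection onto the ball of radius $c$ about the origin. We put $\Delta:=h(x_1)-h_*$ and
\[
H_i(x,z;\phi,\zeta):=\nabla G_i(x;\phi)\nabla F_i(z;\zeta),\qquad J_i(x,z):=\nabla g_i(x)\nabla f_i(z).
\]

\section{AB-DSTC Method}
Let $\A=\{a_{ij}\}$ and $\B=\{b_{ij}\}$ be the weight matrices, and let $\mathcal{N}_i:=\{j:a_{ij}+b_{ij}>0\}$ be the set of agents from which $i$ receives messages.

\begin{algorithm}[h]
\caption{AB/push-pull Distributed Self-Tuned Compositional gradient method (AB-DSTC)}\label{alg}
\textbf{Require:} a common point $x_1$, matrices $\A,\B$, and parameters $\alpha,\rho,\lambda>0$. Write $\tau_{i,k}:=\sqrt{\beta_{i,k}/\lambda}$.

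\textbf{Initialization:} set $x_{i,1}=x_1$, $m_{i,1}=y_{i,1}=0$ and $\beta_{i,1}=1/\lambda$. Draw $\lceil\lambda\rceil$ values $G_i(x_1;\phi)$. Among the closed balls that are centered at one of these values and contain more than half of them, take a smallest one, and let $z_{i,1}$ be its center.

\textbf{For} $k=1,2,\dots$, each agent $i$ performs the following steps.
\begin{enumerate}
\item \textbf{State update:}
\[
x_{i,k+1}=\sum_{j=1}^na_{ij}(x_{j,k}-\alpha\tau_{j,k}y_{j,k}),\qquad w_{i,k}=x_{i,k+1}-x_{i,k}.
\]
\item \textbf{Weight update:}
\begin{equation}\label{gain}
P_{i,k}=\max_{j\in\mathcal{N}_i}\beta_{j,k}+\|w_{i,k}\|^2,\qquad \beta_{i,k+1}=\frac{P_{i,k}}{1+P_{i,k}}.
\end{equation}
\item \textbf{Inner value update:} draw $\phi'$, write $G=G_i(\cdot;\phi')$, and set
\begin{align*}
U_{i,k}&=G(x_{i,k+1})-G(x_{i,k})+\beta_{i,k+1}\big(G(x_{i,k})-z_{i,k}\big),\\
z_{i,k+1}&=z_{i,k}+\clip_{\rho\tau_{i,k+1}}(U_{i,k}).
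\end{align*}
\item \textbf{Gradient update:} draw $(\phi,\zeta)$, write $H=H_i(\cdot,\cdot;\phi,\zeta)$, and set
\begin{align*}
U'_{i,k}&=H(x_{i,k+1},z_{i,k+1})-H(x_{i,k},z_{i,k})+\beta_{i,k+1}\big(H(x_{i,k},z_{i,k})-m_{i,k}\big),\\
m_{i,k+1}&=m_{i,k}+\clip_{\rho\tau_{i,k+1}}(U'_{i,k}),\qquad
y_{i,k+1}=\sum_{j=1}^nb_{ij}y_{j,k}+m_{i,k+1}-m_{i,k}.
\end{align*}
\end{enumerate}
\end{algorithm}

All draws in Algorithm \ref{alg} are independent. An iteration uses the same samples as an iteration of the method in \cite{ZL}. It also uses the same single round of communication, with one more scalar in each message.

\begin{ass}\label{ass:obj}{\rm[\textbf{Objective function}]
The functions $f_i,g_i$ are differentiable, $h_*>-\infty$, and there is $\Gamma\ge1$ such that for all $i,x,x',z,z'$:
\begin{itemize}
\item[(a)] $\E\, G_i(x;\phi)=g_i(x)$ and $\E\, H_i(x,z;\phi,\zeta)=J_i(x,z)$;
\item[(b)] $\E\|G_i(x;\phi)-g_i(x)\|^2\le\Gamma^2$ and $\E\|H_i(x,z;\phi,\zeta)\|^2\le\Gamma^2$;
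\item[(c)] $\E\|G_i(x;\phi)-G_i(x';\phi)\|^2\le\Gamma^2\|x-x'\|^2$ and
\[
\E\|H_i(x,z;\phi,\zeta)-H_i(x',z';\phi,\zeta)\|^2\le\Gamma^2(\|x-x'\|+\|z-z'\|)^2.
\]
\end{itemize}}
\end{ass}
Apart from $h_*>-\infty$, which the proof of (\ref{old}) also uses, these conditions follow from \cite[Assumption 1]{ZL}. In the notation of that paper, one may take
\[
\Gamma^2=\max\{1,V_g,C_g,C_fC_g,C_fL_g^2,C_gL_f^2\}.
\]
We do not need every sample to be smooth with the same constant. By Jensen's inequality, $\|J_i\|\le\Gamma$, and $g_i$ and $J_i$ are $\Gamma$-Lipschitz in each argument. Hence $\|\nabla h\|\le\Gamma$, and each $\nabla(f_i\circ g_i)$ is Lipschitz with constant $L:=2\Gamma^2$.

\begin{ass}\label{ass:net}{\rm[\textbf{Weight matrices and networks}]
The matrix $\A$ is row stochastic, $\B$ is column stochastic, and both have positive diagonals. Some agent is the root both of a spanning tree of the graph induced by $\A$ and of a spanning tree of the graph induced by $\B^\intercal$.}
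\end{ass}
This is \cite[Assumption 2]{ZL}. It provides nonnegative vectors $\bu,\bv$ with $\bu^\intercal\A=\bu^\intercal$, $\B\bv=\bv$, $\bu^\intercal\one=\bv^\intercal\one=n$ and $\bu^\intercal\bv>0$ \cite{Pu}. We choose the parameters so that
\begin{equation}\label{par}
\rho=5000\,\Gamma^4,\qquad \gamma:=\frac{\alpha\,\bu^\intercal\bv}{n}\le10^{-5}\,\Gamma^{-4}.
\end{equation}
The numerical constants are not optimized.

Below, $C$, $C_0$ and $c$ are positive constants that depend only on $\Gamma$ and $\gamma$. The constants in $\ON(\cdot)$ and the threshold $\lambda_0$ may also depend on $\A$ and $\B$. None of them depends on $d$, $p$, $K$ or $\lambda$. We always assume $\lambda\ge\lambda_0\ge\max\{2,n\}$, and we enlarge $\lambda_0$ finitely many times.

\section{Convergence analysis}
Assumptions \ref{ass:obj}--\ref{ass:net} and (\ref{par}) are in force in all upper bounds of this section. We begin with the facts needed about the network.

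\begin{lem}\label{lem:mix}
There is $\sigma\in(0,1)$, depending only on $\A$ and $\B$, with the following properties.
\begin{itemize}
\item[(i)] $\|\A^t-\one\bu^\intercal/n\|+\|\B^t-\bv\one^\intercal/n\|=\ON(\sigma^t)$ for $t\ge0$.
\item[(ii)] If positive numbers satisfy $q_t\le(1+C/\lambda)q_{t+1}$ for $t<k$, then $\sum_{t=1}^k\sigma^{k-t}q_t=\ON(q_k)$.
\end{itemize}
Moreover, for all $i,j$ there is a sequence $j=j_0,j_1,\dots,j_n=i$ with $j_{l-1}\in\mathcal{N}_{j_l}$ for each $l$.
\end{lem}
\begin{proof}
The matrices $\A-\one\bu^\intercal/n$ and $\B-\bv\one^\intercal/n$ have spectral radius less than one \cite{Pu}. For $t\ge1$, their $t$th powers are the matrices in (i). Part (ii) holds as soon as $\sigma(1+C/\lambda_0)\le(1+\sigma)/2$. For the last claim, every agent reaches the common root along edges of $\B$, and the root reaches every agent along edges of $\A$. So the union graph is strongly connected, and it contains all loops.
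\end{proof}

Define
\begin{gather*}
\beta_k:=\max_i\beta_{i,k},\qquad \tau_k:=\sqrt{\beta_k/\lambda},\qquad r_k:=\lambda\tau_k=\sqrt{\lambda\beta_k},\\
\bar x_k:=\frac1n\sum_iu_ix_{i,k},\qquad \bar m_k:=\frac1n\sum_im_{i,k},\qquad D_k:=\nabla h(\bar x_k),\\
e_{i,k}:=\big(z_{i,k}-g_i(x_{i,k}),\ m_{i,k}-J_i(x_{i,k},z_{i,k})\big).
\end{gather*}
The number $r_k$ acts as a confidence radius, and $r_1=1$. We call iteration $k$ \emph{accurate} if
\[
\|e_{i,k}\|\le20\,\Gamma\lambda\tau_{i,k}\quad\text{for all }i.
\]
The next lemma is deterministic. It says that, while the iterations are accurate, every agent takes nearly the same gradient step.

\begin{lem}\label{lem:cons}
Let $c_1:=52\Gamma^2$. If iterations $1,\dots,k$ are accurate, then for every $i$,
\begin{gather}
L\|x_{i,k}-\bar x_k\|\le r_k,\label{c1}\\
\|w_{i,k}+\gamma\tau_kD_k\|\le\gamma\tau_k\big(\tfrac14\|D_k\|+c_1r_k\big),\label{c2}\\
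\|w_{i,k}\|\le\tau_k,\qquad\beta_{k+1}\le1/\lambda.\label{c3}
\end{gather}
\end{lem}
\begin{proof}
We argue by induction, assuming only (\ref{c3}) for the indices below $k$. Then $\beta_t\le1/\lambda$ and $r_t\le1$ for $t\le k$.

\emph{The weights.} By (\ref{gain}) and (\ref{c3}),
\begin{equation}\label{slow}
(1+1/\lambda)^{-1}\beta_t\le\beta_{t+1}\le(1+1/\lambda)\beta_t\qquad(t<k).
\end{equation}
Also $1/\beta_{i,t+1}\le1+1/\beta_{j,t}$ for $j\in\mathcal{N}_i$. Let $t\le k$ and $t'=\max\{1,t-n\}$. The last claim of Lemma \ref{lem:mix}, or the equality of the initial weights when $t'=1$, gives
\[
\frac1{\beta_{i,t}}\le\frac1{\beta_{t'}}+n\le\frac{(1+n/\lambda)(1+1/\lambda)^n}{\beta_t}.
\]
Therefore $\tau_{i,t}=\tau_t(1+\ON(1/\lambda))$.

\emph{The trackers.} Clipping gives $\|m_{i,t}-m_{i,t-1}\|\le\rho\tau_t=\rho r_t/\lambda$. Since $\mathbf{y}_1=\mathbf{m}_1=0$,
\[
\mathbf{y}_t-\frac{\bv\one^\intercal}{n}\mathbf{m}_t=\sum_{l=2}^t\Big(\B^{t-l}-\frac{\bv\one^\intercal}{n}\Big)(\mathbf{m}_l-\mathbf{m}_{l-1}).
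\]
By Lemma \ref{lem:mix} and (\ref{slow}), $y_{i,t}=v_i\bar m_t+\ON(\tau_t)$.

Put $S_t:=r_t+\|\bar m_t\|$. The clipping bound and (\ref{slow}) give $S_t\le(1+(1+\rho)/\lambda)S_{t+1}$ for $t<k$. Hence Lemma \ref{lem:mix}(ii) also applies to $q_t=\tau_tS_t$. Accuracy gives $S_t\le1+21\Gamma$. Using $\tau_t=r_t/\lambda$, we find that the steps $s_{i,t}:=\alpha\tau_{i,t}y_{i,t}$ satisfy
\begin{equation}\label{steps}
s_{i,t}=\alpha v_i\tau_t\bar m_t+\ON(\tau_tS_t/\lambda),\qquad s_{i,t}-s_{i,t-1}=\ON(\tau_tS_t/\lambda).
\end{equation}
The second estimate follows from the first and from the identity
\[
\tau_t\bar m_t-\tau_{t-1}\bar m_{t-1}=\tau_{t-1}(\bar m_t-\bar m_{t-1})+(\tau_t-\tau_{t-1})\bar m_t.
\]

\emph{The states.} The agents start from one point, so
\[
\mathbf{x}_k-\frac{\one\bu^\intercal}{n}\mathbf{x}_k=-\sum_{t<k}\Big(\A^{k-t}-\frac{\one\bu^\intercal}{n}\Big)\mathbf{s}_t=\ON(\tau_k)=\ON(r_k/\lambda).
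\]
This proves (\ref{c1}) for large $\lambda_0$. Next, $\mathbf{s}_1=\mathbf{w}_1=0$ and $\mathbf{w}_t=\A(\mathbf{w}_{t-1}-\mathbf{s}_t+\mathbf{s}_{t-1})$. Thus
\[
\mathbf{w}_k=-\frac{\one\bu^\intercal}{n}\mathbf{s}_k-\sum_{t=2}^k\Big(\A^{k-t+1}-\frac{\one\bu^\intercal}{n}\Big)(\mathbf{s}_t-\mathbf{s}_{t-1}).
\]
By (\ref{steps}) and Lemma \ref{lem:mix}, $w_{i,k}=-\gamma\tau_k\bar m_k+\ON(\tau_kS_k/\lambda)$. For large $\lambda_0$, the remainder has norm at most $\gamma\tau_kS_k/4$. Accuracy and (\ref{c1}) give
\[
\|\bar m_k-D_k\|\le20\Gamma r_k+20\Gamma^2r_k+r_k\le41\Gamma^2r_k,
\]
and so $S_k\le\|D_k\|+42\Gamma^2r_k$. This proves (\ref{c2}).

Finally, (\ref{c2}) and (\ref{par}) give $\|w_{i,k}\|\le\gamma\tau_k(5\Gamma/4+c_1)\le\tau_k$. Hence $P_{i,k}\le(\lambda+1)/\lambda^2$, and $1/\beta_{i,k+1}\ge1+\lambda^2/(\lambda+1)\ge\lambda$.
\end{proof}

We now show that inaccurate iterations are unlikely, even though the weights depend on the samples.

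\begin{lem}\label{lem:acc}
Iterations $1,\dots,K$ are all accurate with probability at least $1-2nKe^{-c\lambda}$.
\end{lem}
\begin{proof}
Each initial value drawn by agent $i$ lies within $2\Gamma$ of $g_i(x_1)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them do, except with probability $e^{-\lambda/8}$. In that case the chosen ball has radius at most $4\Gamma$ and contains one of these values. So $\|z_{i,1}-g_i(x_1)\|\le6\Gamma$ and $\|e_{i,1}\|\le7\Gamma$. (This selection rule is standard; see \cite{HS}.) We condition on an initialization for which this holds at every agent.

Let $T$ be the first inaccurate iteration. Fix $i$ and put $X_k:=e_{i,k}/\tau_{i,k}$. Let $\E_k$ denote expectation given all samples drawn before pass $k$ of the loop. These samples determine the event $\{T>k\}$ and the quantities
\[
w:=w_{i,k},\qquad\beta:=\beta_{i,k+1},\qquad\tau:=\tau_{i,k+1},\qquad\omega:=\beta+\|w\|^2/\beta.
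\]
We work on $\{T>k\}$. There $\beta\le1/\lambda$ and $\|e_{i,k}\|\le20\Gamma$, by Lemma \ref{lem:cons}.

Assumption \ref{ass:obj}, Minkowski's inequality and $\|z_{i,k+1}-z_{i,k}\|\le\|U_{i,k}\|$ give
\[
(\E_k\|U_{i,k}\|^2)^{1/2}\le21\Gamma(\|w\|+\beta),\qquad(\E_k\|U'_{i,k}\|^2)^{1/2}\le42\Gamma^2(\|w\|+\beta).
\]
Consequently
\begin{equation}\label{mom}
\E_k\big[\|U_{i,k}\|^2+\|U'_{i,k}\|^2\big]\le\rho(\|w\|^2+\beta^2)=\rho\lambda\tau^2\omega.
\end{equation}
By unbiasedness,
\[
\E_ke_{i,k+1}=(1-\beta)e_{i,k}+\E_k\big(\clip_{\rho\tau}(U_{i,k})-U_{i,k},\ \clip_{\rho\tau}(U'_{i,k})-U'_{i,k}\big).
\]
Since $\|\clip_a(U)-U\|\le\|U\|^2/a$, the last term has norm at most $\lambda\tau\omega$.

Put $q:=(1-\beta)\tau_{i,k}/\tau$. From (\ref{gain}) and $P_{i,k}\le2\beta$,
\[
q^2=(1-\beta)\frac{\beta_{i,k}}{P_{i,k}}\le(1-\beta)\Big(1-\frac{\|w\|^2}{P_{i,k}}\Big)\le1-\max\Big\{\beta,\frac{\|w\|^2}{2\beta}\Big\}\le1-\frac\omega3.
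\]
Thus $\omega\le3$, and $Y:=\E_kX_{k+1}$ satisfies $\|Y\|\le(1-\omega/6)\|X_k\|+\lambda\omega$. The right side is a convex combination of $\|X_k\|$ and $6\lambda$, so
\begin{equation}\label{drift}
\|Y\|\le20\Gamma\lambda,\qquad\|Y\|^2\le(1-\omega/6)\|X_k\|^2+6\omega\lambda^2.
\end{equation}

Let $\xi:=X_{k+1}-Y$. Up to a vector determined by the past, $e_{i,k+1}$ equals
\[
\big(z_{i,k+1}-z_{i,k},\ m_{i,k+1}-m_{i,k}-J_i(x_{i,k+1},z_{i,k+1})+J_i(x_{i,k+1},z_{i,k})\big).
\]
This has norm at most $(1+\Gamma)\|\clip_{\rho\tau}(U_{i,k})\|+\|\clip_{\rho\tau}(U'_{i,k})\|$. Hence $\|\xi\|\le C$, and $\E_k\|\xi\|^2\le C\lambda\omega$ by (\ref{mom}).

Write $\|X_{k+1}\|^2/\lambda=\|Y\|^2/\lambda+W$, where $W=(2\langle Y,\xi\rangle+\|\xi\|^2)/\lambda$. By (\ref{drift}), $|W|\le C\|\xi\|$. Therefore
\[
|W|\le C,\qquad\E_kW\le C\omega,\qquad\E_kW^2\le C\lambda\omega.
\]
For a small $\theta>0$ depending only on $\Gamma$, and for large $\lambda_0$, it follows that
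\[
\E_ke^{\theta W}\le1+\theta\E_kW+\theta^2\E_kW^2\le e^{\theta\lambda\omega}.
\]
With $V_k:=\exp(\theta\|X_k\|^2/\lambda)$, (\ref{drift}) now yields
\[
\E_kV_{k+1}\le V_k^{1-\omega/6}\big(e^{42\theta\lambda}\big)^{\omega/6}\le V_k+e^{42\theta\lambda}\qquad\text{on }\{T>k\}.
\]
Since $\|X_1\|\le7\Gamma\lambda$, we get $\E V_{\min\{T,K\}}\le Ke^{49\theta\Gamma^2\lambda}$. If $T\le K$, then $V_T>e^{400\theta\Gamma^2\lambda}$ for some agent. Markov's inequality and a union bound over the agents finish the proof.
\end{proof}

The following lemma records the two effects of rule (\ref{gain}). Any growth of the confidence radius is paid for by descent. Conversely, a gradient that is large compared with the radius forces the radius to grow.

\begin{lem}\label{lem:pot}
Suppose that iterations $1,\dots,K$ are accurate, and put $\Lambda_k:=h(\bar x_k)+r_k$. Then
\begin{itemize}
\item[(i)] $\Lambda_{k+1}\le\Lambda_k-\frac{\gamma\tau_k}{16}(\|D_k\|+r_k)^2$ for $k\le K$;
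\item[(ii)] $\sum_{k=1}^K\|D_k\|^2\le24\gamma^{-2}\sum_{k=1}^Kr_k^2$.
\end{itemize}
\end{lem}
\begin{proof}
By (\ref{c2}), for every $i$,
\begin{equation}\label{two}
\gamma^2\tau_k^2\big(\tfrac14\|D_k\|^2-c_1^2r_k^2\big)\le\|w_{i,k}\|^2\le\gamma^2\tau_k^2\big(4\|D_k\|^2+2c_1^2r_k^2\big).
\end{equation}
The vector $\bar w:=\bar x_{k+1}-\bar x_k$ is a convex combination of the $w_{i,k}$, so it also satisfies (\ref{c2}) and (\ref{two}). In particular,
\[
\langle D_k,\bar w\rangle\le-\gamma\tau_k\big(\tfrac34\|D_k\|^2-c_1r_k\|D_k\|\big)\le-\gamma\tau_k\big(\tfrac12\|D_k\|^2-c_1^2r_k^2\big).
\]
Since $L\gamma\tau_k\le1/8$, smoothness gives
\begin{equation}\label{desc}
h(\bar x_{k+1})-h(\bar x_k)\le-\gamma\tau_k\big(\tfrac14\|D_k\|^2-2c_1^2r_k^2\big).
\end{equation}

Let $P:=\beta_k+\max_i\|w_{i,k}\|^2\in[\beta_k,1]$. Then $\beta_{k+1}\le P/(1+P)\le P-\beta_k^2/2$. Concavity of the square root, (\ref{two}) and $\beta_k=\tau_kr_k$ give
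\[
r_{k+1}-r_k\le\frac{\beta_{k+1}-\beta_k}{2\tau_k}\le\tau_k\Big(2\gamma^2\|D_k\|^2+\big(\gamma^2c_1^2-\tfrac14\big)r_k^2\Big).
\]
Add this to (\ref{desc}). By (\ref{par}), $\gamma\le1/16$ and $\gamma c_1^2\le1/24$. Hence
\[
\Lambda_{k+1}-\Lambda_k\le-\frac{\gamma\tau_k}{8}\big(\|D_k\|^2+r_k^2\big),
\]
which implies (i).

For (ii), choose $i$ with $\beta_{i,k}=\beta_k$. Then $P_{i,k}=\beta_k+\|w_{i,k}\|^2\le2\beta_k$, and
\[
\log\frac{\beta_{k+1}}{\beta_k}\ge\log\Big(1+\frac{\|w_{i,k}\|^2}{\beta_k}\Big)-\log(1+P_{i,k})\ge\frac{\|w_{i,k}\|^2}{2\beta_k}-2\beta_k.
\]
By (\ref{two}), the right side is at least $\lambda^{-1}(\gamma^2\|D_k\|^2/8-3r_k^2)$. Sum over $k$ and use $\beta_{K+1}\le\beta_1$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{ass:obj}--\ref{ass:net} and (\ref{par}) hold. Let $K\ge2$, $\delta\in(0,1)$ and $\lambda\ge\lambda_0+C_0\log(K/\delta)$. With probability at least $1-\delta$, every agent $i$ satisfies
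\begin{equation}\label{main}
\frac1K\sum_{k=1}^K\|\nabla h(x_{i,k})\|^2\le C\inf_{\epsilon>0}\Big\{\epsilon^2+\frac{\lambda\,\ell(\epsilon)}{K}\Big\}\le2C\Big(\frac{\lambda(\Delta+1)}{K}\Big)^{2/3}.
\end{equation}
The same bounds hold in expectation after adding $\delta\Gamma^2$.
\end{thm}
\begin{proof}
By Lemma \ref{lem:acc}, for suitable $\lambda_0$ and $C_0$, all of the first $K$ iterations are accurate with probability at least $1-\delta$. We work on this event. Put
\[
R_k:=\|D_k\|+r_k,\qquad I_k:=\big(\Lambda_k-\gamma\tau_kR_k^2/16,\ \Lambda_k\big].
\]
By Lemma \ref{lem:pot}(i), the intervals $I_1,\dots,I_K$ are disjoint. They lie in $[h_*,h(x_1)+1]$, because $\Lambda_1=h(x_1)+1$ and $\Lambda_{K+1}\ge h_*$.

Since $R_k\le\Gamma+1$, the length of $I_k$ is at most $R_k$. Taking $x=\bar x_k$ in (\ref{ell}) shows that $\psi\le2R_k$ on $I_k$. If $r_k\ge\epsilon$, then
\[
\int_{I_k}\frac{dt}{\epsilon+\psi(t)}\ge\frac{\gamma\tau_kR_k^2/16}{3R_k}\ge\frac{\gamma r_k^2}{48\lambda}.
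\]
Summing over these indices, and bounding $r_k$ by $\epsilon$ for the others, we obtain
\[
\sum_{k=1}^Kr_k^2\le K\epsilon^2+\frac{48\lambda}{\gamma}\,\ell(\epsilon)\qquad\text{for every }\epsilon>0.
\]
By (\ref{c1}), $\|\nabla h(x_{i,k})\|\le\|D_k\|+r_k$. Lemma \ref{lem:pot}(ii) now gives the first inequality in (\ref{main}). For the second, use $\ell(\epsilon)\le(\Delta+1)/\epsilon$ with $\epsilon^3=\lambda(\Delta+1)/K$. The statement in expectation follows from $\|\nabla h\|\le\Gamma$.
\end{proof}

For a given $\gamma$, the network enters (\ref{main}) only through the additive term $\lambda_0$. The parameters do not depend on $\Delta$, $\ell$ or $\epsilon$. In the next two theorems we keep the single choice
\begin{equation}\label{lam}
\lambda=\lambda_0+2C_0\log K,
\end{equation}
which corresponds to $\delta=1/K$.

The second bound in (\ref{main}) treats every level of $h$ as if it were critical. The following condition says that only finitely many are.

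\begin{ass}\label{ass:loj}{\rm[\textbf{Critical values}]
There are a set $\mathcal{C}$ of $M\ge1$ real numbers and a constant $\kappa\ge1$ such that
\[
\dist(h(x),\mathcal{C})\le\kappa\|\nabla h(x)\|\qquad\text{on }\mathcal{L}:=\{x:h(x)\le h(x_1)+2\}.
\]}
\end{ass}

This is a \L{}ojasiewicz inequality with the borderline exponent one. Lemma \ref{lem:tame} in the Appendix shows that, if $\mathcal{L}$ is bounded, it holds for all real-analytic, definable and convex objectives, and that it holds generically.

\begin{thm}\label{thm:fast}
Under Assumptions \ref{ass:obj}--\ref{ass:loj}, with the parameters (\ref{par}) and (\ref{lam}), every agent $i$ satisfies
\[
\frac1K\sum_{k=1}^K\E\|\nabla h(x_{i,k})\|^2\le\frac{C(\lambda_0+\log K)(\Delta+M\kappa\log K)}{K}=\mathcal{O}\Big(\frac{\log^2K}{K}\Big).
\]
\end{thm}
\begin{proof}
Let $t\le h(x_1)+1$. If $x\notin\mathcal{L}$, then $|h(x)-t|\ge1$. If $x\in\mathcal{L}$, then $\dist(t,\mathcal{C})\le\kappa(\|\nabla h(x)\|+|h(x)-t|)$. Hence $\psi(t)\ge\min\{1,\dist(t,\mathcal{C})/\kappa\}$, and
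\[
\ell(\epsilon)\le\Delta+1+2M\int_0^\kappa\frac{ds}{\epsilon+s/\kappa}=\Delta+1+2M\kappa\log(1+1/\epsilon).
\]
Apply Theorem \ref{thm:main} with $\epsilon=K^{-1/2}$.
\end{proof}

Thus the cumulative squared gradient grows like $\log^2K$. The corresponding bounds are $K^{1/2}$ in \cite{ZL} and $K^{1/3}$ in \cite{Gao,DXT}. The numbers $M$ and $\kappa$ can be large, but the second bound in (\ref{main}) remains valid for the same run.

Smoothness of the objective alone also improves the exponent. Nothing more is asked of the samples.

\begin{thm}\label{thm:smooth}
Suppose that Assumptions \ref{ass:obj}--\ref{ass:net} hold, $\mathcal{L}$ is bounded, and $h$ is of class $C^\nu$ for an integer $\nu>d$. With the parameters (\ref{par}) and (\ref{lam}),
\[
\frac1K\sum_{k=1}^K\E\|\nabla h(x_{i,k})\|^2=\mathcal{O}\Big(\Big(\frac{\log K}{K}\Big)^{\frac{2\nu}{2\nu+d}}\Big),
\]
where the constant also depends on $h$ and $\nu$. If $h\in C^\infty$, the left side is at most $K^{-1+o(1)}$.
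\end{thm}
\begin{proof}
We use the scalar case of Yomdin's quantitative Sard theorem \cite[Chapter 9]{YC}. If $h$ is $C^\nu$ near a closed ball $Q\subset\R^d$, then for $\eta\in(0,1]$ the set
\[
\{h(x):x\in Q,\ \|\nabla h(x)\|\le\eta\}
\]
can be covered by $\mathcal{O}(\eta^{-d/\nu})$ intervals of length $\eta$.

Take $Q\supset\mathcal{L}$. Every $t\in[h_*,h(x_1)+1]$ with $\psi(t)<\eta\le1$ is within $\eta$ of this set. So the measure $\mu(\eta)$ of these $t$ is $\mathcal{O}(\eta^{1-d/\nu})$. For $\eta>1$ we have $\mu(\eta)\le\Delta+1$. By Tonelli's theorem,
\[
\ell(\epsilon)=\int_0^\infty\frac{\mu(\eta)}{(\epsilon+\eta)^2}\,d\eta=\mathcal{O}(\epsilon^{-d/\nu})\qquad(\epsilon\to0).
\]
Apply Theorem \ref{thm:main} with $\epsilon^{2+d/\nu}=\lambda/K$.
\end{proof}

It remains to see how much room is left in Theorems \ref{thm:main} and \ref{thm:fast}. Following \cite{Arj}, when $G_i(x)=x$ we call a method \emph{zero-respecting} if two conditions hold. Each sample is evaluated only at points chosen before it is drawn. These points and all iterates are supported on coordinates in which some earlier sampled gradient was nonzero. Algorithm \ref{alg} and the method of \cite{ZL}, started at the origin, are of this kind.

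\begin{thm}\label{thm:lower}
The following hold with $x_1=0$, an absolute constant $\Gamma$, and $\Delta\le24$.
\begin{itemize}
\item[(i)] Consider any method whose $k$th iterates depend on at most $n(2k+N_0)$ samples, where $N_0\ge1$. For every $K$ and $i$ there is a real-analytic instance, satisfying Assumptions \ref{ass:obj} and \ref{ass:loj} with $d=p=M=1$ and $\kappa=7$, on which
\[
\frac1K\sum_{k=1}^K\E\|\nabla h(x_{i,k})\|^2\ge\frac{c\log(1+K/N_0)}{nK},
\]
where $c>0$ is absolute.
\item[(ii)] Let $\epsilon\in(0,1)$ and let $T$ be an integer with $\log(1+1/\epsilon)\le T\le1/\epsilon$. There is an instance satisfying Assumption \ref{ass:obj}, with $\ell(\epsilon)\le25T$, that has the following property. For every zero-respecting method that draws at most $T/(2\epsilon^2)$ samples in total, with probability at least $1/2$ all iterates satisfy $\|\nabla h\|\ge\epsilon$.
\end{itemize}
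\end{thm}
\begin{proof}
(i) Let $F_i(z)=z$ and $G_i(x;\phi)=\sqrt{1+x^2}+\phi\arctan x$, where $\phi\in\{-1,1\}$ has mean $\vartheta\in[-\frac12,\frac12]$. Assumption \ref{ass:obj} holds with an absolute constant, and
\[
h'(x)=\frac{x\sqrt{1+x^2}+\vartheta}{1+x^2}.
\]
The function $h$ is $2$-Lipschitz. Its only critical point $x^*$ is its minimizer, and $|x^*|\le1/2$, so $\Delta\le1$. We have $|h'(x)|\ge|x-x^*|/2$ for $|x|\le1$, and $|h'(x)|\ge0.45$ for $|x|>1$. Hence $h-h_*\le7|h'|$ on $\mathcal{L}$.

Let $\hat\vartheta(x)$ be the projection of $-x\sqrt{1+x^2}$ onto $[-\frac12,\frac12]$. The same two cases show that $|h'(x)|\ge|\hat\vartheta(x)-\vartheta|/3$. Give $\vartheta$ the prior density $2\cos^2(\pi\vartheta)$, whose Fisher information is $4\pi^2$. One sample has Fisher information at most $4/3$. By the van Trees inequality \cite{GL}, every estimator based on $N$ samples has Bayes mean squared error at least $(4N/3+4\pi^2)^{-1}$. Apply this to $\hat\vartheta(x_{i,k})$ with $N=n(2k+N_0)$, and sum over $k$. The resulting bound on the Bayes risk is attained or exceeded for some $\vartheta$.

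(ii) This part is a rescaling of the construction in \cite[Sections 3 and 5.1]{Arj}. For $q\in(0,1]$, it provides a random function $\Phi(\cdot;\zeta)$ on $\R^T$, with mean $\bar\Phi$, such that:
\begin{itemize}
\item $|\bar\Phi|\le12T$, $\|\nabla\bar\Phi\|_\infty\le23$, and $\|\nabla\bar\Phi(x)\|\ge1$ if the last coordinate of $x$ is zero;
\item $\nabla\Phi$ is unbiased, and both its variance and its squared mean-square Lipschitz constant are at most an absolute constant times $1/q$;
\item almost surely, for all $l$, $\nabla\Phi(\cdot;\zeta)$ maps vectors supported on the first $l$ coordinates to vectors supported on the first $l+1$; with probability at least $1-q$, the same holds with $l$ in place of $l+1$.
\end{itemize}
Take $q=\epsilon^2$, $G_i(x)=x$ and $F_i=\epsilon\Phi$. Assumption \ref{ass:obj} holds with an absolute constant, because $\epsilon^2T\le1$. Since $|h|\le12\epsilon T$, we have $\Delta\le24$ and $\psi(t)\ge t-12\epsilon T$. Thus $\ell(\epsilon)\le24T+\log(1+1/\epsilon)\le25T$.

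A zero-respecting method reaches the last coordinate only after $T$ samples have fallen in the exceptional event of probability at most $q$. With $N\le T/(2\epsilon^2)$ samples, Markov's inequality bounds the probability of this by $Nq/T\le1/2$.
\end{proof}

Fix the network. By part (i), with $N_0=\lceil\lambda\rceil$, Theorem \ref{thm:fast} is optimal in $K$ up to one factor $\log K$. Theorem \ref{thm:main} reaches accuracy $\mathcal{O}(\epsilon^2)$ after $\lambda\ell(\epsilon)/\epsilon^2$ iterations. Part (ii) matches this up to the factor $\lambda$, over the whole range from $\ell(\epsilon)\asymp\log(1/\epsilon)$ to $\ell(\epsilon)\asymp1/\epsilon$.

\section*{Appendix}

\begin{lem}\label{lem:tame}
Under Assumption \ref{ass:obj}, the following hold.
\begin{itemize}
\item[(a)] If $\mathcal{L}$ is bounded and $h$ is real-analytic, definable in an o-minimal structure, or convex, then Assumption \ref{ass:loj} holds.
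\item[(b)] For Lebesgue almost every $a\in\R^d$, the function $h_a(x):=h(x)-\langle a,x\rangle$ satisfies Assumption \ref{ass:loj} whenever its own sublevel set $\mathcal{L}$ is bounded.
\item[(c)] If $h$ satisfies the PL inequality $2\mu(h-h_*)\le\|\nabla h\|^2$ with $\mu>0$, then Assumption \ref{ass:loj} holds with $M=1$ and $\kappa=\max\{1,\Gamma/(2\mu)\}$, whether or not $\mathcal{L}$ is bounded.
\end{itemize}
\end{lem}

The function $h_a$ is again of the form (\ref{model}): append the coordinate $\langle a,x\rangle$ to each $G_i$ and subtract it in $F_i$. Assumption \ref{ass:obj} is preserved, with $\Gamma+\|a\|$ in place of $\Gamma$, provided $h_a$ is bounded below.

\begin{proof}
Part (c) follows from $\|\nabla h\|\le\Gamma$. For (a) and (b), it suffices to show that every critical point $x^*$ has an open neighborhood on which
\begin{equation}\label{local}
|h(x)-h(x^*)|\le\kappa_{x^*}\|\nabla h(x)\|
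\end{equation}
for some constant $\kappa_{x^*}$. Indeed, the critical points in the compact set $\mathcal{L}$ form a nonempty compact set. Cover it by finitely many such neighborhoods, and let $\mathcal{C}$ consist of the corresponding values $h(x^*)$. On the rest of $\mathcal{L}$, the gradient is bounded away from zero and $\dist(h,\mathcal{C})$ is bounded.

If $h$ is convex, then $0\le h(x)-h(x^*)\le\|\nabla h(x)\|\,\|x-x^*\|$, which gives (\ref{local}).

If $h$ is real-analytic, the \L{}ojasiewicz inequality \cite{Loj} states that $|h(x)-h(x^*)|^\theta\le\kappa_{x^*}\|\nabla h(x)\|$ near $x^*$, for some $\theta\in(0,1)$. This implies (\ref{local}) where $|h(x)-h(x^*)|\le1$.

If $h$ is definable, apply the Kurdyka--\L{}ojasiewicz inequality \cite{Kur,ABRS}. It gives a continuous concave function $\chi$ on some interval $[0,\eta)$, with $\chi(0)=0$ and $\chi'>0$, such that
\[
\chi'(s)\|\nabla h(x)\|\ge1\qquad\text{for $x$ near $x^*$ with }s:=h(x)-h(x^*)\in(0,\eta).
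\]
By concavity, $s\chi'(s)\le\chi(s)\le1$ for small $s$, so $s\le\|\nabla h(x)\|$. The same argument applied to $-h$ covers $s<0$. This proves (a).

For (b), let $Z$ be the set of points at which the Lipschitz map $\nabla h:\R^d\to\R^d$ is not differentiable or has a singular derivative. By Rademacher's theorem and the area formula, $\nabla h(Z)$ has measure zero. Let $a\notin\nabla h(Z)$ and let $x^*$ be a critical point of $h_a$. Then $x^*\notin Z$, so there is $\mu>0$ with $\|\nabla h_a(x)\|\ge\mu\|x-x^*\|$ near $x^*$. Since $h_a$ is Lipschitz, (\ref{local}) holds for $h_a$.
\end{proof}

\end{document}
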